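# EXACT TRANSIENT QUEUE LENGTHS FROM THE FLUID MODEL IN POLYLOGARITHMIC TIME, FOR $M_t/G/c$ QUEUES WITH AN EXPONENTIAL SERVICE STAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Simulation-based staffing policies simulate a queue many times, and each discrete-event replication must process every customer. We show that this can be avoided for a broad class of non-Markovian queues. We consider an initially empty $M_t/G/c$ queue whose arrival rate and number of servers are both of order $\Lambda$. The service time is an exponential variable plus an arbitrary independent nonnegative variable with finite mean, which covers the lognormal, phase-type and finite-mean Pareto laws. We sample the number in system at time $T$ exactly, using an expected number of operations polynomial in $T$ and $\log\Lambda$. Evaluating or inverting the deterministic fluid model counts as one operation. No stability condition is needed. We also sample the joint law at $k$ times within total variation distance $\varepsilon$, at cost polynomial in $k$, $T$ and $\log(\Lambda/\varepsilon)$, and apply the exact sampler to staffing with streaming data.

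## 1 INTRODUCTION

Simulation optimization with streaming data solves a decision problem again whenever new observations arrive (Song and Shanbhag 2019; Wu, Wang, and Zhou 2024). Lambert et al. (2025) apply this idea to staffing. In each period they estimate the arrival rate of an initially empty $M/G/c$ queue, simulate each candidate number of servers, and select the best. They show that the number of replications must keep pace with the data if simulation error is not to dominate. Whether this is affordable depends on the cost of one replication, which grows with the number of customers. This raises a basic question: must we simulate the customers in order to simulate the queue?

Fluid and diffusion limits describe large queues with general service times without following individual customers (Reed 2009; Kaspi and Ramanan 2011). Time discretization does the same for Markovian models (Gillespie 2001; Hong, Song, and Wang 2024). Both approaches introduce an approximation error. Perfect samplers for stationary multi-server queues have no such error, but they generate customers one at a time (Connor and Kendall 2015; Blanchet, Dong, and Pei 2018).

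The closest exact results concern Markov chains with finitely many types of individual. Berenbrink et al. (2020) simulate population protocols in batches whose size is the square root of the population. Petrack and Doty (2025) extend this to reaction networks. Their cost per unit of time remains a power of the population size. For diffusions, Bally and Kohatsu-Higa (2015) write the transition law as a signed average over random time grids, known as a parametrix expansion. Blanchet and Zhang (2020) obtain exact samples of diffusions using Bernoulli factories, and Blanchet, Jin, and Liu (2026) achieve finite expected cost using randomized parametrix expansions. We use both of these tools.

In this paper, we sample the transient number in an $M_t/G/c$ queue exactly, at a cost polylogarithmic in the size of the system, given access to its fluid model. The queue starts empty, its arrival rate is comparable to $c$, and its service time contains an exponential stage. The rest of the service time is arbitrary apart from having a finite mean. To our knowledge, no exact sampler with sublinear cost was previously known for such queues.

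The main obstacle is that the Markov state of the queue includes $c$ residual service times, so it cannot even be written down within our budget. We therefore choose a short list of inspection times in advance, working backward from $T$. We then record only how many customers will depart between consecutive inspection times. These counts do not form a Markov process. Nevertheless, for a suitable random choice of the times, their laws satisfy an exact recursion whose kernels are nearly nonnegative. A second argument removes the remaining error.

Section 2 describes the model and the cost measure, and Section 3 gives the basic algorithm. In Section 4 we bound its error and then make it exact. Section 5 returns to the staffing problem.

## 2 PROBLEM STATEMENT

Consider a first-come first-served queue with $c$ servers on $[0,T]$, initially empty. Arrivals are Poisson with rate $\lambda(t)$, and service times are i.i.d. with distribution function $G$.

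**Assumption 1** The service time is $S=E+S'$, where $E$ is exponential with rate $\gamma$ and $S'\ge0$ is independent of $E$, with distribution function $H$ and finite mean. We choose the unit of time so that $\gamma=1$.

The two stages need not have a physical meaning. The decomposition exists exactly when $G$ has a density $g$ with $e^{\gamma t}g(t)$ nondecreasing, and then $H=G+g/\gamma$. Some $\gamma$ works for every lognormal law, gamma law with shape at least one, Pareto law, and phase-type law with no atom at zero. The class is closed under shifts and finite mixtures. It excludes deterministic and uniform service times.

**Assumption 2** For some $\Lambda\ge2$ and $L\ge1$, both $c$ and all values of $\lambda(t)$ lie in $[\Lambda/L,\Lambda]$.

The queue may thus move freely between underload, critical load and overload. Constants, including those in $O(\cdot)$, depend only on $G$ and $L$.

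Let $A(t)$, $K(t)$, $J(t)$ and $D(t)$ count the arrivals, service starts, completed exponential stages and departures by time $t$. The number in system is $X=A-D$, and the queue length is $Q=(X-c)^+$. The number of customers in the exponential stage is

$$\mu(t)=K(t)-J(t)=\min\{A(t),\,c+D(t)\}-J(t).\tag{1}$$

The fluid model is given by $\bar A(t)=\int_0^t\lambda(u)\,du$ and

$$\bar K=\min\{\bar A,\,c+\bar D\},\qquad \bar D(t)=\int_0^t\bar K(t-u)\,G(du),\qquad \nu(t)=\int_0^te^{-(t-u)}\,d\bar K(u).$$

Since $g\le1$, Picard iteration gives a unique solution, with $\bar K$ nondecreasing and $\Lambda$-Lipschitz. We write $\bar X=\bar A-\bar D$. The function $\nu$ is the fluid counterpart of $\mu$, and the following bound is proved in Appendix A.

**Lemma 1** Under Assumptions 1 and 2, there is a constant $C_0\ge1$ such that $\Lambda\min\{t,1\}/C_0\le\nu(t)\le\Lambda$.

For an interval $I$, the amount of fluid that completes the exponential stage by time $t$ and departs during $I$ is

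$$F(t,I)=\int_0^t\nu(u)\,\mathbb P(u+S'\in I)\,du.$$

In particular, $\bar D(t)=F(t,[0,t])$. Each of the following counts as one *operation*:

- a real arithmetic operation, comparison, rounding or elementary function;
- generating a uniform variate, a Poisson variate (see Devroye 1986) or a copy of $S'$;
- evaluating $\lambda$, $\bar A$, $G$, $H$, $\nu$ or $F$, or inverting the monotone function $F(\cdot,I)$.

The fluid computations do not become harder as the system grows, since scaling $\lambda$ and $c$ by a common factor only scales $F$. They are explicit when $\lambda$ is constant and $\lambda\mathbb E[S]\le c$. In that case $\nu(t)=\lambda(1-e^{-t})$ and

$$F(t,[0,z])=\lambda\int_{z-t}^zG(u)\,du-\nu(t)\,G(z-t),\qquad z\ge t.$$

Given output times $0<t_1<\dots<t_k=T$, our goal is to sample $(A(t_i),D(t_i))_{i\le k}$ using few operations. Ordinary discrete-event simulation, which we call *direct simulation*, uses $O(\log\Lambda)$ operations per customer.

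## 3 SAMPLING ALGORITHM

Fix an integer $\ell\ge\ell_0:=\log(30\Lambda(1+T)^2)$, which controls the accuracy, and set

$$\theta=24\sqrt{C_0\ell(1+T)^3},\qquad b=21\ell,\qquad \delta=\frac1{96kb\ell^2\theta^2},$$

$$n_*=\lceil2+b(k+T/\delta)\rceil,\qquad \nu_*=(8\theta\ell^2n_*)^2,\qquad t_*=C_0\nu_*/\Lambda.$$

If $t_*\ge\min\{T,1\}$, then $\Lambda T\le C_0(1+T)\nu_*$ and we simulate the whole system directly. We assume otherwise from now on. Then $n_*\le\Lambda$, and Lemma 1 gives

$$\nu(t)\ge\nu_*\quad\text{and}\quad\Lambda t\ge\ell\qquad\text{for }t\ge t_*.\tag{2}$$

The *mesh* consists of the points $t_*+i\delta\le T$, $i\ge0$, and the output times larger than $t_*$.

**States.** A *grid* is a finite set $Z\subset[t_*,T]$ containing $T$. Write $s=\min Z$. The points of $Z$ cut $[0,\infty)$ into *cells* $I_1=[0,s],I_2,\dots,I_d=(T,\infty)$, with the bounded cells closed on the right.

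For $t\le s$, define a vector $Y_Z(t)$ as follows. Coordinate $0$ is $A(t)$. Coordinate $j\ge1$ counts the customers who complete the exponential stage by time $t$ and depart during $I_j$. The *state on $Z$* consists of $Y_Z(s)$ and the *record* $(A(t_i),D(t_i))_{t_i<s}$.

The first cell count in $Y_Z(s)$ is $D(s)$, and the sum of the cell counts is $J(s)$. The state therefore determines $\mu(s)$ through (1). The state on $\{T\}$ contains the desired output.

**Backward step.** Suppose $s>t_*$, and let $r$ be the largest mesh point below $s$. For $t\in[r,s]$ and $1\le j\le d$, put

$$p_j(t)=\mathbb P(t+S'\in I_j),\qquad m_j(t)=\int_t^s\nu(u)p_j(u)\,du,\qquad m_0(t)=\bar A(s)-\bar A(t).$$

Let $\bar p_j$ be the probability that $[r+S',s+S']$ meets $I_j$, so that $p_j(t)\le\bar p_j$. Define

$$\kappa_j=\frac1{2\ell}\Big(\frac{\bar p_j}{6kb}+\frac1{n_*}\Big),\qquad M(t)=e^{-(s-t)/\delta}\prod_{j=1}^d\big(1+e^\ell m_j(t)\big)^{-\kappa_j}.$$

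Then $M$ is a distribution function on $[r,s]$ with an atom at $r$. Its logarithmic derivative is, almost everywhere,

$$h(t)=\frac1\delta+\sum_{j=1}^d\frac{\kappa_j\nu(t)p_j(t)}{m_j(t)+e^{-\ell}}.\tag{3}$$

The backward step draws $t$ from $M$ and adds it to $Z$. This takes $O(d)$ operations, since we can invert each factor of $M$ at an independent uniform variate and take the largest result.

**Forward step.** Given the state on $Z\cup\{t\}$, we compute $\mu(t)$ and the record for $Z$. We obtain $Y_Z(t)$ by merging the first two cells. It remains to add an increment $y\in\mathbb Z_+^{d+1}$.

Let $\phi_t$ be the joint mass function of independent Poisson variables with means $m_0(t),\dots,m_d(t)$. If $t=r$, we draw $y$ from $\phi_r$.

If $t>r$, call cell $j$ *large* if $m_j(t)\ge e^{-\ell}$, and *small* otherwise. Suppressing the argument $t$, set

$$a=\frac{\mu-\nu}{\theta\sqrt\nu},\qquad v_j=\frac{\theta\sqrt\nu\,p_j}{h\,m_j},\qquad V(y)=\sum_{j\text{ large}}v_j(y_j-m_j).$$

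Let $\operatorname{cl}(x)$ be the point of $[-1,1]$ nearest to $x$, and let $\hat R(y)=\operatorname{cl}(a)\operatorname{cl}(V(y))$. We draw $y$ from the law

$$\hat\psi_t\ \propto\ (1+\hat R)\phi_t,$$

by proposing from $\phi_t$ and accepting with probability $(1+\hat R(y))/2$.

Algorithm 1 combines the two steps.

**Algorithm 1: Sampling on a backward grid**

1. Set $Z_0=\{T\}$.
2. Generate $Z_1,Z_2,\dots$ by backward steps. Stop at the first $N$ for which $\min Z_N=t_*$, or the last $b$ points added all lie outside the mesh.
3. Simulate the queue directly up to time $\min Z_N$, and compute the state on $Z_N$.
4. For $i=N,\dots,1$, apply the forward step from $Z_i$ to $Z_{i-1}$.
5. Return the output contained in the state on $Z_0$.

## 4 THEORETICAL RESULTS

Section 4.1 shows that the error of Algorithm 1 is a very small signed measure that can itself be sampled. Section 4.2 uses this fact to remove the error. Assumptions 1 and 2 are in force throughout.

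### 4.1 Total Variation Error

Put $\rho(t,\ell)=24(1+T)\sqrt{\ell\Lambda t}$, and define the event

$$\mathcal B(t,\ell)=\big\{\max\{|\mu(t)-\nu(t)|,\ |X(t)-\bar X(t)|\}>\rho(t,\ell)\big\}.$$

By Lemma 1, $\rho(t,\ell)\le\theta\sqrt{\nu(t)}$. For the true queue and $t\ge t_*$, we therefore have

$$|a|\le1\ \text{ outside }\mathcal B(t,\ell),\qquad |a|\le\Lambda\ \text{ always}.\tag{4}$$

The next lemma, proved in Appendix A, provides an importance sampler for this event. A *history* consists of the arrival times up to $t$ and both service stages of those customers.

**Lemma 2** Let $t\le T$ and $\ell_0\le\ell\le\Lambda t$, with $\ell$ real. There is a law $\tilde{\mathbb P}$ on histories such that $W=d\mathbb P/d\tilde{\mathbb P}$ satisfies $W\le2$ everywhere and $W\le2e^{-\ell}$ on $\mathcal B(t,\ell)$. A history from $\tilde{\mathbb P}$ and its weight $W$ can be generated in $O(e^{3\ell_0})$ expected operations. In particular, $\mathbb P(\mathcal B(t,\ell))\le2e^{-\ell}$. These statements hold for any arrival rate bounded by $2\Lambda$.

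We now derive the exact recursion. Let $\mathbf e_j$ be the $j$th unit vector, and write $\nabla_j\phi(y)=\phi(y-\mathbf e_j)-\phi(y)$. Define the signed mass function

$$\psi_t=\phi_t+\frac{\mu(t)-\nu(t)}{h(t)}\sum_{j=1}^dp_j(t)\nabla_j\phi_t.$$

Let $P_t$ be the kernel of the forward step with $\hat\psi_t$ replaced by $\psi_t$. For $t=r$ the step is unchanged. Let $\pi_Z$ denote the true law of the state on $Z$.

**Lemma 3** For every grid $Z$ with $s>t_*$,

$$\pi_Z=M(r)\,\pi_{Z\cup\{r\}}P_r+\int_r^sM'(t)\,\pi_{Z\cup\{t\}}P_t\,dt.$$

*Proof of Lemma 3.* Use the filtration that reveals arrivals and completions of the exponential stage as they occur, and reveals each customer's $S'$ when that stage ends. Coordinate $0$ of $Y_Z$ then has intensity $\lambda(t)$, and coordinate $j\ge1$ has intensity $\mu(t-)p_j(t)$. These intensities are bounded, and no two coordinates jump together.

Differentiating the Poisson mass functions gives, almost everywhere,

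$$\partial_t\phi_t=-\lambda(t)\nabla_0\phi_t-\nu(t)\sum_{j=1}^dp_j(t)\nabla_j\phi_t.$$

Fix $x$ and consider the process $M(t)\phi_t(x-Y_Z(t))$ on $[r,s]$. Its final value is $\mathbb 1\{Y_Z(s)=x\}$. A jump in coordinate $j$ changes it by $M(t)\nabla_j\phi_t(x-Y_Z(t-))$. By the compensation formula, the process is a martingale plus the time integral of

$$M'(t)\phi_t+M(t)(\mu(t)-\nu(t))\sum_{j=1}^dp_j(t)\nabla_j\phi_t=M'(t)\psi_t,$$

evaluated at $x-Y_Z(t)$.

No output time lies in $(r,s)$, so the record is known at time $r$. Multiplying by the indicator of any value of the record and taking expectations proves the identity. □

The identity holds for any positive choice of $h$. The particular choice (3) keeps the grid short and the random variable $V$ small.

**Lemma 4** At every step of Algorithm 1, $d\le n_*$ and $M(r)\ge e^{-3}$. When $t>r$, the large cells satisfy

$$\max_jv_j\le\frac1{2\ell},\qquad\sum_jv_j^2m_j\le\frac1{4\ell}.\tag{5}$$

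*Proof of Lemma 4.* There are at most $k+T/\delta$ intervals between consecutive mesh points. By the stopping rule, each receives at most $b$ new points. Hence $N\le n_*-2$ and $d\le n_*$.

A closed interval of length $\delta$ meets at most $k+3$ mesh intervals. It therefore meets at most $(k+3)b+2\le6kb$ cells. Applying this to $[r+S',s+S']$ gives $\sum_j\bar p_j\le6kb$, whatever the law of $S'$. Thus $\sum_j\kappa_j\le1/\ell$. Since $s-r\le\delta\le1$ and $1+e^\ell m_j\le1+e^\ell\Lambda\le e^{2\ell}$, we obtain $M(r)\ge e^{-3}$.

By (3),

$$\sum_{j\text{ large}}\kappa_j\nu p_j/m_j\le2h.$$

Together with (2), this gives $v_j\le2\theta/(\kappa_j\sqrt\nu)\le4\theta\ell n_*/\sqrt{\nu_*}=1/(2\ell)$. Finally, $p_j\le\bar p_j\le12kb\ell\kappa_j$ and $h\ge1/\delta$, so

$$\sum_{j\text{ large}}v_j^2m_j=\frac{\theta^2}{h^2}\sum_{j\text{ large}}\frac{\nu p_j^2}{m_j}\le\frac{24kb\ell\theta^2}{h}\le\frac1{4\ell}.\qquad□$$

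**Theorem 1** Suppose Assumptions 1 and 2 hold. Let $\pi$ be the law of $(A(t_i),D(t_i))_{i\le k}$, let $\hat\pi$ be the output law of Algorithm 1, and put $\eta=24\Lambda^2e^{-\ell}$.

(i) Algorithm 1 uses $O(k^2(1+T)^{12}\ell^{16})$ expected operations.

(ii) In $O(e^{3\ell_0})$ expected operations one can generate a pair $(x',w)$ such that $|w|\le\eta$ always and

$$\mathbb E[w\,\mathbb 1\{x'=x\}]=\pi(x)-\hat\pi(x)\qquad\text{for all }x.$$

In particular, $\sum_x|\pi(x)-\hat\pi(x)|\le\eta$. Total variation error $\varepsilon\in(0,1)$ is therefore attained at expected cost polynomial in $k$, $T$ and $\log(\Lambda/\varepsilon)$.

*Proof of Theorem 1.* If the whole system is simulated directly, the cost is $O((1+T)\nu_*\ell)$ and we take $w=0$. Since $\nu_*=O(k^2(1+T)^{11}\ell^{15})$, this settles that case.

(i) Under $\phi_t$, the variable $V$ has mean zero, and $\mathbb E|V|\le1/2$ by (5). A proposal in the forward step is therefore accepted with probability at least $1/4$, whatever the current state. The backward and forward steps cost $O(n_*^2)$ in total.

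Direct simulation up to $t_*$ involves at most $C_0\nu_*$ customers in expectation. Each costs $O(\ell)$ operations, including the search for its cell. By Lemma 4, the probability of stopping before the grid reaches $t_*$ is at most $n_*(1-e^{-3})^b\le n_*e^{-\ell}$. On that event we simulate at most $\Lambda T\le e^\ell$ customers in expectation. Adding these costs proves (i).

(ii) Let $\hat P^{(i)}$ be the forward kernel from $Z_i$ to $Z_{i-1}$, and let $P^{(i)}$ be its signed version. Lemma 3 states that $\pi_{Z_{i-1}}=\mathbb E[\pi_{Z_i}P^{(i)}\mid Z_{i-1}]$ on $\{N\ge i\}$. This event and the kernels $\hat P^{(1)},\dots,\hat P^{(i-1)}$ are determined by $Z_{i-1}$. Telescoping, and reading the output from the final state, gives

$$\pi-\hat\pi=\sum_{i=1}^{n_*}\mathbb E\Big[\mathbb 1\{N\ge i\}\,\pi_{Z_i}\big(P^{(i)}-\hat P^{(i)}\big)\hat P^{(i-1)}\cdots\hat P^{(1)}\Big].\tag{6}$$

We first sample the difference at one step with $t>r$. Write $\phi=\phi_t$ and $R=aV-\hat R$. For a large cell, $\nabla_j\phi(y)=(y_j/m_j-1)\phi(y)$. Since $\mathbb E_\phi V=0$, we have $(1+\hat R)\phi=(1-\mathbb E_\phi R)\hat\psi_t$. With $a_j=(\mu-\nu)p_j/h$, it follows that

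$$\psi_t-\hat\psi_t=R\phi-(\mathbb E_\phi R)\,\hat\psi_t+\sum_{j\text{ small}}a_j\phi(\cdot-\mathbf e_j)-\sum_{j\text{ small}}a_j\phi.\tag{7}$$

Let $\tilde\phi$ be the equal mixture of $\phi$ and the two laws obtained by multiplying each large mean $m_j$ by $e^{\pm2\ell v_j}$. We use (5) and the inequality $e^z-1-z\le z^2$ for $|z|\le1$. They give

$$\tilde\phi/\phi\ge\tfrac13\max\{1,e^{2\ell|V|-\ell}\}.$$

Hence $|V|\phi/\tilde\phi$ is at most $3$ everywhere, and at most $3e^{-\ell}$ where $|V|>1$.

Now draw a history with weight $W$ from Lemma 2. We have $|R|\le|aV|$, and $R=0$ unless $|a|>1$ or $|V|>1$. Applying (4) on $\mathcal B(t,\ell)$ and on its complement yields

$$W\,|R|\,\phi/\tilde\phi\le6\Lambda e^{-\ell}.\tag{8}$$

For the small cells, (3) gives $\sum_{j\text{ small}}\kappa_j\nu p_j\le2e^{-\ell}h$. The $a_j$ have a common sign, and their sum $a_*$ over the small cells satisfies

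$$|a_*|\le4\ell n_*\Lambda e^{-\ell}/\nu\le\Lambda e^{-\ell}.\tag{9}$$

Each term of (7) can now be represented by an increment with a weight.

1. Draw $y$ from $\tilde\phi$. Use increment $y$ and weight $R(y)\phi(y)/\tilde\phi(y)$.
2. Draw $y$ from $\tilde\phi$. Use an independent increment from $\hat\psi_t$ and weight $-R(y)\phi(y)/\tilde\phi(y)$.
3. Draw $y$ from $\phi$, and a small cell $j$ with probability $a_j/a_*$. Use increment $y+\mathbf e_j$ and weight $a_*$. If $a_*=0$, use weight zero.
4. Draw $y$ from $\phi$. Use increment $y$ and weight $-a_*$.

To sample (6), generate the grids and choose $i$ uniformly from $\{1,\dots,n_*\}$. Return $w=0$ if $i>N$ or if step $i$ has $t=r$. Otherwise, compute the state on $Z_i$ from a history drawn as above. Apply one of the four rules, chosen uniformly, and finish with ordinary forward steps to obtain $x'$. Let $w$ be $4n_*W$ times the weight of the rule.

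By (6) and (7), this pair has the required expectation. By (8) and (9), $|w|\le24n_*\Lambda e^{-\ell}\le\eta$. The cost bound follows from Lemma 2 and $n_*\le\Lambda$. □

Theorem 1 also covers service levels. A customer arriving at time $t$ would wait longer than $u$ exactly when $A(t)-D(t+u)\ge c$, which involves two output times.

### 4.2 Exact Sampling

We now take $k=1$, and let $\pi$ and $\hat\pi$ denote the true and simulated laws of $X(T)$. Theorem 1 applies to these laws as well. To correct the error at a point $x$, we need to know in advance that $\pi(x)$ is much larger than $\eta$. Put

$$\ell_1=3\ell_0,\qquad\rho=\rho(T,\ell_1),\qquad\Gamma=\{x\in\mathbb Z:|x-\bar X(T)|\le\rho\}.$$

Let $I$ be the final interval of $[0,T]$ of length $\min\{T,1\}/2$, and let $m=\int_I\lambda(t)\,dt$.

**Lemma 5** There is a constant $C_1$ such that, if $m\ge16\rho$, then

$$\pi(x)\ge\pi_0:=\exp\big(-C_1(1+T)^3\ell_0\big)\qquad\text{for all }x\in\Gamma.$$

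*Proof of Lemma 5.* Generate the arrivals before $I$, a sequence $S_1,S_2,\dots$ of service times, and i.i.d. points $U_1,U_2,\dots$ with density $\lambda/m$ on $I$. Let $X^{(n)}$ be the number in system at time $T$ when the arrivals in $I$ are $U_1,\dots,U_n$. Service times are assigned in order of arrival.

The start time $\sigma_i$ of customer $i>c$ is the larger of its arrival time and the $(i-c)$th smallest of the times $\sigma_j+S_j$, $j<i$. By induction, start times are nondecreasing functions of the arrival times. Adding a point cannot make the $i$th arrival later, so it cannot reduce $D(T)$. Therefore

$$X^{(n+1)}\le X^{(n)}+1.\tag{10}$$

Next, multiply the arrival rate on $I$ by $1\pm4\rho/m$, and mark the resulting fluid models by $\pm$. They agree with the original model before $I$. Since $G(1/2)\le1/2$, on $[0,T]$ we have

$$\sup|\bar D^\pm-\bar D|\le\tfrac12\sup|\bar K^\pm-\bar K|\le\tfrac12\max\{4\rho,\ \sup|\bar D^\pm-\bar D|\}.$$

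Thus $\sup|\bar D^\pm-\bar D|\le2\rho$. It follows that $\bar X^+(T)\ge\bar X(T)+2\rho$ and $\bar X^-(T)\le\bar X(T)-2\rho$.

Let $N^\pm$ be independent Poisson variables with means $m\pm4\rho$. Then $X^{(N^\pm)}$ has the law of $X(T)$ under the modified rates. The hypothesis implies $\Lambda T\ge\ell_1$, so Lemma 2 applies. Together with Chebyshev's inequality, it shows that

$$X^{(N^-)}\le x\le X^{(N^+)},\qquad|N^\pm-(m\pm4\rho)|\le\rho$$

all hold with probability at least $1-4e^{-\ell_1}-2m/\rho^2\ge1/2$.

By (10), the sequence $X^{(n)}$ cannot skip a value on its way up. On this event, therefore, $X^{(n)}=x$ for some $n$ with $|n-m|\le5\rho$. Hence

$$\pi(x)=\sum_n\frac{e^{-m}m^n}{n!}\,\mathbb P(X^{(n)}=x)\ge\frac12\min_{|n-m|\le5\rho}\frac{e^{-m}m^n}{n!}\ge\frac{e^{-25\rho^2/m}}{2e\sqrt\Lambda}.$$

The last step uses $1\le n\le\Lambda$, $n!\le e\sqrt n\,(n/e)^n$ and $\log z\le z-1$. Finally, $m\ge\Lambda\min\{T,1\}/(2L)$ gives $\rho^2/m=O((1+T)^3\ell_0)$. □

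We also need a Bernoulli factory. Huber (2016) proves the following. Given $C>1$ and $\epsilon>0$, and independent coins with unknown mean $q\le(1-\epsilon)/C$, one can generate a coin with mean $Cq$ using at most $9.5C/\epsilon$ flips in expectation.

**Theorem 2** Under Assumptions 1 and 2, the number in system $X(T)$, and hence the queue length $Q(T)$, can be sampled exactly. The expected number of operations, as defined in Section 2, is bounded by a polynomial in $T$ and $\log\Lambda$ whose coefficients depend only on $G$ and $L$.

*Proof of Theorem 2.* Choose the least integer $\ell\ge\ell_0$ for which $\eta\le\pi_0^3e^{-3\ell_0}/4$. Then $\ell=O((1+T)^3\ell_0)$, so Algorithm 1 has cost of the required form. If it uses direct simulation throughout, we are done. If $m<16\rho$, then $\Lambda T=O((1+T)^4\ell_0)$, and direct simulation again suffices.

Otherwise, put $\epsilon=\pi_0/4$. Lemma 5 and Theorem 1 give $\hat\pi(x)\ge2\epsilon$ for $x\in\Gamma$.

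For such $x$ we construct a coin $\chi_x$ with mean $\epsilon/\hat\pi(x)$, using a geometric series in the manner of Lee, Doucet, and Łatuszyński (2014). One run of Algorithm 1 provides a coin with mean $1-\hat\pi(x)$. Huber's factory converts these into coins with mean

$$\frac{1-\hat\pi(x)}{1-\epsilon}\le1-\epsilon.$$

Draw $i\ge0$ with probability $\epsilon(1-\epsilon)^i$, and set $\chi_x=1$ exactly when $i$ independent converted coins all succeed. Then $\mathbb E\chi_x=\sum_i\epsilon(1-\hat\pi(x))^i=\epsilon/\hat\pi(x)$. This takes $O(\epsilon^{-2})$ runs of Algorithm 1 in expectation.

Now repeat independent trials until a value is accepted. A trial follows branch (a) with probability $1/2$, follows branch (b) with probability $e^{-\ell_1}/2$, and otherwise rejects.

(a) Draw $x$ from Algorithm 1, and reject if $x\notin\Gamma$. With probability $\eta/\epsilon$, generate $\chi_x$ and an independent pair $(x',w)$ from Theorem 1(ii), and set $\omega=\chi_x\mathbb 1\{x'=x\}\,w/\eta$. Otherwise set $\omega=0$. Accept $x$ with probability $(1+\omega)/2$.

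(b) Draw a history and its weight $W$ from Lemma 2, with parameters $T$ and $\ell_1$. Reject if $X(T)\in\Gamma$. Otherwise accept $X(T)$ with probability $We^{\ell_1}/2$.

In branch (a), $|\omega|\le1$ and

$$\mathbb E[\omega\mid x]=\frac{\pi(x)-\hat\pi(x)}{\hat\pi(x)}.$$

A trial therefore accepts each $x\in\Gamma$ with probability $\pi(x)/4$. In branch (b), $X(T)\notin\Gamma$ implies $\mathcal B(T,\ell_1)$, so the acceptance probability is at most one. A trial accepts each $x\notin\Gamma$ with probability $\pi(x)/4$ as well. The accepted value thus has law $\pi$, and the expected number of trials is four.

Branch (b) contributes $O(e^{-\ell_1}e^{3\ell_0})=O(1)$ to the expected cost of a trial. The additional work in branch (a) is done with probability $\eta/\epsilon\le\pi_0^2e^{-3\ell_0}$. It therefore contributes $O(1)$ operations and $O(1)$ runs of Algorithm 1 in expectation. Wald's identity completes the proof. □

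## 5 STAFFING WITH STREAMING DATA

We return to the problem of Lambert et al. (2025). The arrival rate $\lambda\in[\Lambda/L,\Lambda]$ is constant and unknown, and $\mathscr C\subset[\Lambda/L,\Lambda]$ is a finite set of staffing levels. With a known staffing cost $\beta$, the objective is

$$f(c)=\alpha(c;\lambda)+\beta(c),\qquad\alpha(c;\lambda)=\frac1T\int_0^T\mathbb E[Q(t)]\,dt.$$

After $n$ observation periods of length $T$, let $\bar\lambda_n$ be the observed arrival rate, projected onto $[\Lambda/L,\Lambda]$. For each $c$, form a replication at rate $\bar\lambda_n$ as follows. Draw $U$ uniformly on $[0,T]$, sample $Q(U)$ by Theorem 2, and return

$$Q(U)-\bar Q(U)+\frac1T\int_0^T\bar Q(t)\,dt,\qquad\bar Q=(\bar X-c)^+.\tag{11}$$

The fluid integral counts as one further operation. Let $c_n$ minimize $\beta(c)$ plus the average of $q_n$ such replications.

**Corollary 1** Under Assumption 1, the replication (11) is conditionally unbiased for $\alpha(c;\bar\lambda_n)$. Its expected cost is polynomial in $T$ and $\log\Lambda$, uniformly in $n$. Moreover,

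$$\mathbb E[f(c_n)]-\min_{c\in\mathscr C}f(c)\le\sqrt{\frac{\Lambda T}{n}}+4(1+T)\sqrt{\frac{|\mathscr C|\Lambda T}{q_n}}.$$

*Proof of Corollary 1.* The first two claims follow from Theorem 2. By (13) in Appendix A, the conditional variance of (11) is at most $4(1+T)^2\Lambda T$.

Let $\lambda'\ge\lambda$. The coupling in (10) gives $\alpha(c;\lambda')-\alpha(c;\lambda)\le(\lambda'-\lambda)T/2$. This difference is also nonnegative. Indeed, adding a customer with its own service time amounts to increasing that service time from zero, which makes no start time earlier.

The loss of $c_n$ is at most twice the largest error in the estimated objective. The input error contributes at most $T\,\mathbb E|\bar\lambda_n-\lambda|\le\sqrt{\Lambda T/n}$. Bounding the largest Monte Carlo error by the square root of the sum of the squared errors gives the second term. □

For fixed $T$ and $|\mathscr C|$, taking $q_n$ proportional to $n$ makes the two terms comparable. The work in period $n$ is then $n$ times a polynomial in $\log\Lambda$. The same number of direct replications would process on the order of $n\Lambda$ customers.

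## 6 CONCLUSION

We have shown that, under Assumptions 1 and 2 and given the fluid model, the transient length of an initially empty $M_t/G/c$ queue can be sampled exactly at polylogarithmic cost in the size of the system. The service law needs no regularity beyond one exponential stage and a finite mean. The dependence on the horizon is polynomial at every load covered by Assumption 2.

These are complexity results. The exponents are large, we have not implemented the algorithm, and with the stated parameters it reduces to direct simulation at realistic system sizes. Reducing the exponents is the main practical problem.

Exactness is proved for one output time, while joint laws are obtained to any prescribed total variation accuracy. Exact joint sampling, service laws without an exponential stage, and customer abandonment are not covered by our arguments.

## A APPENDIX

**Lower bound on the fluid rate**

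*Proof of Lemma 1.* The upper bound holds because $\bar K$ is $\Lambda$-Lipschitz. Choose $\tau\ge1$ with $\int_\tau^\infty(1-G(u))\,du\le1/(2L)$, and let $z=\bar K(t)-\bar K((t-\tau)^+)$.

If $\bar K(t)=\bar A(t)$, then $\bar K\le\bar A$ gives $z\ge\Lambda\min\{t,1\}/L$. Otherwise,

$$\frac\Lambda L\le c=\bar K(t)-\bar D(t)=\int_0^t(1-G(t-u))\,d\bar K(u)\le z+\frac\Lambda{2L}.$$

Since $\nu(t)\ge e^{-\tau}z$, we may take $C_0=2Le^\tau$. □

**Deviations from the fluid model**

*Proof of Lemma 2.* Let $\sigma_i$ be the start time of customer $i$. For $u\le t$, define

$$\xi^A(u)=A(u)-\bar A(u),\qquad\xi^D(u)=\sum_{i\le A(t)}\big(\mathbb 1\{\sigma_i+S_i\le u\}-G(u-\sigma_i)\big),$$

$$\xi^\mu=\sum_{i\le A(t)}\mathbb 1\{\sigma_i\le t\}\big(\mathbb 1\{\sigma_i+E_i>t\}-e^{-(t-\sigma_i)}\big).$$

The time $\sigma_i$ is determined by the arrivals and the service times of earlier customers. Given these, each summand is a centered Bernoulli variable.

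Put $\Delta=|A-\bar A|+|D-\bar D|$, which bounds both $|K-\bar K|$ and $|X-\bar X|$. Since $D(u)=\xi^D(u)+\int_0^uK(u-v)\,G(dv)$,

$$\Delta(u)\le|\xi^A(u)|+|\xi^D(u)|+\int_0^u\Delta(u-v)\,G(dv).\tag{12}$$

As $S\ge E$, the renewal function satisfies $\sum_{n\ge0}G^{*n}(t)\le1+t$. When $\lambda\le\Lambda$, both $\xi^A(u)$ and $\xi^D(u)$ have second moment at most $\Lambda t$. Iterating (12) in $L^2$ then gives the bound used in Section 5,

$$\mathbb E[(X(t)-\bar X(t))^2]\le4(1+t)^2\Lambda t.\tag{13}$$

Now allow $\lambda\le2\Lambda$. Put $z=\sqrt{\ell\Lambda t}$, so that $1\le z\le\Lambda t$. Let $n=\lceil6\Lambda(1+T)^2\rceil$ and $u_j=jt/n$. Call $\xi^\mu$, $\xi^A(u_j)$ and $\xi^D(u_j)$, $1\le j\le n$, the *test variables*.

Suppose that all test variables have absolute value at most $4z$. Then $A(t)\le6\Lambda t$. Since $g\le1$, each of $\bar A(u)$ and $\sum_iG(u-\sigma_i)$ increases by at most one between consecutive points $u_j$. Monotonicity of $A$ and $D$ gives $|\xi^A|,|\xi^D|\le5z$ on all of $[0,t]$. By (12), $\Delta\le10(1+t)z$ there. Integration by parts gives

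$$|\mu(t)-\nu(t)|=\Big|\xi^\mu+\int_0^te^{-(t-u)}\,d(K-\bar K)(u)\Big|\le4z+20(1+t)z\le\rho(t,\ell).$$

On $\mathcal B(t,\ell)$, therefore, some test variable exceeds $4z$ in absolute value.

We finish with a standard mixture of exponential tilts. Let $\zeta=\sqrt{\ell/(\Lambda t)}\le1$, so that $\zeta z=\ell$. For each test variable and each sign, define a law as follows.

- For $\xi^A(u_j)$, multiply the arrival rate on $[0,u_j]$ by $e^{\pm\zeta}$. The density with respect to $\mathbb P$ is at least $\exp(\pm\zeta\xi^A(u_j)-2\ell)$.
- For a Bernoulli sum $\xi$, generate the arrivals as usual. Then generate the pairs $(E_i,S_i')$ in order, reweighting each by $e^{\pm\zeta}$ on the event counted by its summand. Rejection sampling does this in $O(1)$ expected operations per customer. By Hoeffding's lemma, the density is at least $\exp(\pm\zeta\xi-\zeta^2A(t)/8)$.

On $\mathcal B(t,\ell)$, one of these $4n+2$ densities is at least $e^{2\ell}$. This follows from the first bound if an arrival variable exceeds $4z$ in absolute value. If none does, then $A(t)\le6\Lambda t$ and it follows from the second.

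Let $\tilde{\mathbb P}$ give weight $1/2$ to $\mathbb P$ and share the remaining weight equally among the tilted laws. Since $4n+2\le e^{\ell_0}\le e^\ell$, the stated bounds on $W$ follow. Each density is an explicit product with $O(1+A(t))$ factors. Generating the history and computing $W$ therefore take $O(\Lambda^2(1+T)^3)=O(e^{3\ell_0})$ expected operations. □
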